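\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{stmaryrd}
\usepackage{fullpage}

\newcommand{\upto}{{\upharpoonright}}
\newcommand{\MLR}{\mathrm{MLR}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cs}{2^{\omega}}
\newcommand{\str}{2^{<\omega}}
\newcommand{\cyl}[1]{\llbracket #1\rrbracket}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Km}{K^{(\mu)}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{que}[thm]{Question}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{Kolmogorov Complexity and Stationary Length Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

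\begin{document}

\begin{abstract}
A computable measure $\mu$ of full support on Cantor space determines a generalized length function $-\log\mu(\sigma)$, and with it a variant $\Km$ of prefix-free Kolmogorov complexity. Fraize and Porter obtained analogues of the KC theorem and the Levin-Schnorr theorem when $\mu$ is a Bernoulli measure. We treat all computable ergodic measures $\mu$ of full support and positive entropy, with no mixing assumption and no bound on the cost of a single bit. For such $\mu$, we show that $\Km$ characterizes Martin-L\"of randomness with respect to every continuous computable measure, and that $\Km\leq K+f(K)+O(1)$ for every computable order $f$. If the entropy is also computable, then $\Km=K+O(1)$. The proofs rest on a theorem in ergodic theory: the amount by which $-\log\mu(X\upto n)$ first overshoots a level $t$ is bounded in probability, uniformly in $t$. We also give an ergodic measure of entropy zero for which the Levin-Schnorr theorem fails, and a measure for which it holds (for continuous measures and suitable machines) although no machine satisfies $\Km=K+O(1)$.
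\end{abstract}

\maketitle

\section{Introduction}

The Levin-Schnorr theorem identifies the Martin-L\"of random sequences as those whose initial segments have no descriptions much shorter than themselves. Fraize and Porter \cite{FP16} asked whether this remains true when the length of a string is measured in some other way. They gave a positive answer for the $\alpha$-length functions, which charge $1$ for one of the two bits and $\alpha$ for the other. Up to a constant factor, these are the functions
\[
\ell_\mu(\sigma)=-\log\mu(\sigma)
\]
in which $\mu$ is a Bernoulli measure, and Fraize and Porter proposed a wider study of this connection between measures and length functions.

Here we carry out such a study for stationary measures. Let $\Km(x)$ be the least value of $\ell_\mu(\sigma)$ over all descriptions $\sigma$ of $x$. Thus $2^{-\Km(x)}$ is the probability of the most likely program for $x$ when the input of a universal machine is supplied by the source $\mu$. Two features of the Bernoulli case are now lost. First, $\ell_\mu$ is sub-additive only if $\mu$ is Bernoulli, so the usual proof of the invariance theorem does not apply. Second, the cost of a single bit may be unbounded, so that $\ell_\mu$ may jump far past the length that we want a description to have. The Shannon-McMillan-Breiman theorem controls $\ell_\mu(X\upto n)$ only up to $o(n)$, while the Levin-Schnorr theorem is a statement about additive constants.

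We show that positive entropy makes up for both losses. Suppose that $\mu$ is computable and ergodic, with full support and positive entropy. Then the following hold for every prefix-free machine that is universal by adjunction.
\begin{enumerate}[(a)]
\item For every continuous computable measure $\nu$, and in particular for $\nu=\mu$, a sequence $X$ is $\nu$-Martin-L\"of random if and only if $\Km(X\upto n)\geq\ell_\nu(X\upto n)-O(1)$.
\item For every computable order $f$, we have $K(x)-O(1)\leq\Km(x)\leq K(x)+f(K(x))+O(1)$.
\item If the entropy of $\mu$ is computable, then $\Km(x)=K(x)+O(1)$, and (a) holds for all computable $\nu$.
\end{enumerate}
We call the equality in (c) the \emph{coding theorem} for $\mu$. Statements (a) and (c) also hold for stationary measures that are not ergodic, provided that we may choose the machine. We do not know whether the assumption of computable entropy can be removed from (c).

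The proofs have two main ingredients. The first is that, for ergodic $\mu$ of full support and positive entropy, the process $\ell_\mu(X\upto n)$ visits the interval $[t,t+c]$ with probability close to $1$, for a constant $c$ independent of $t$. This gives enough strings of each length, but it does not let us allocate them on-line, as the KC theorem requires. The second ingredient is that, given the bits of $X$ from position $n$ on, each of these infinitely many events is nearly determined by one of a short list of statistics of $X$. As a result, one function of the first $n$ bits can split all of the events evenly.

For memoryless and Markov sources, bounds on the overshoot come from renewal theory \cite{Lor70}, which has been used to analyze Tunstall codes \cite{SG97}. We know of no earlier version for general stationary sources. Off-line prefix codes for additive letter costs have a long history; see Mehlhorn \cite{Meh80} and, for unbounded costs, Golin and Li \cite{GL08}. Sterkenburg \cite{Ste17} showed that the class of a priori semimeasures is unchanged when the fair coin is replaced by any continuous computable measure. That result concerns the total probability of all programs for a string, whereas $\Km$ concerns a single program, and Section \ref{sec-counter} shows that the two behave differently. Yokoyama \cite{Yok13} generalized the Levin-Schnorr theorem in another direction, through abstract notions of test and complexity.

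Section \ref{sec-background} reviews the background that we need. Section \ref{sec-over} proves the overshoot theorem, and Section \ref{sec-KC} proves a KC theorem for $\ell_\mu$. In Section \ref{sec-MLR} we derive (a), (b) and (c), and we record a short answer to the question left open in \cite{FP16}. Section \ref{sec-counter} shows that positive entropy cannot be omitted, and that a sufficient supply of strings of each length does not by itself imply the coding theorem.

\section{Background}\label{sec-background}

\subsection{Notation}
We write $\str$ for the set of binary strings, $\epsilon$ for the empty string, and $z_0,z_1,\dots$ for the list of all strings in length-lexicographic order. We write $\sigma\preceq\tau$ if $\sigma$ is an initial segment of $\tau$. For $X\in\cs$, the string $X(s)\cdots X(k-1)$ is denoted by $X\upto[s,k)$, and $X\upto k=X\upto[0,k)$. The cylinder determined by $\sigma$ is $\cyl\sigma$, and $T$ is the shift on $\cs$. Logarithms are base 2. An \emph{order} is an unbounded non-decreasing function from $\omega$ to $\omega$. We refer to \cite{DH10} for algorithmic randomness and to \cite{CT06,Shi96} for information theory.

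\subsection{Stationary measures and entropy}
All measures are probability measures on $\cs$, and we write $\mu(\sigma)$ for $\mu(\cyl\sigma)$. A measure is \emph{continuous} if it has no atoms and has \emph{full support} if $\mu(\sigma)>0$ for all $\sigma$. It is \emph{stationary} if it is $T$-invariant, and \emph{ergodic} if, in addition, all invariant sets have measure $0$ or $1$. For stationary $\mu$ we have $\mu(\sigma\tau)\leq\mu(\tau)$. Moreover, if $H_m=-\sum_{|\sigma|=m}\mu(\sigma)\log\mu(\sigma)$, then $H_{m+1}-H_m$ is non-increasing and converges to the \emph{entropy} $h(\mu)\in[0,1]$. An ergodic measure of positive entropy is continuous.

If $\mu$ is computable and has full support, then $\ell_\mu$ is computable, vanishes at $\epsilon$, and is strictly increasing along extensions. It is therefore a generalized length function in the sense of \cite{FP16}. We usually write $\ell$ for $\ell_\mu$. Since comparisons of computable reals are undecidable, we also fix a computable $\hat\ell:\str\to\mathbb{Q}$ with $|\hat\ell-\ell|\leq1$. Probabilities and expectations $\E$ refer to $\mu$ unless we say otherwise.

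\subsection{Martin-L\"of randomness and Kolmogorov complexity}
A prefix-free machine $U$ is \emph{universal} (by adjunction) if for each prefix-free machine $M$ there is a string $z$ with $U(z\tau)\simeq M(\tau)$ for all $\tau$. We fix an arbitrary such $U$ and use it to define $K$. For computable $\mu$ of full support, set
\[
\Km_M(x)=\min\{\ell_\mu(\sigma):M(\sigma)=x\}\qquad\text{and}\qquad\Km=\Km_U .
\]
The function $x\mapsto\sum_{M(\sigma)=x}\mu(\sigma)$ is a lower semicomputable discrete semimeasure, so it is $O(2^{-K(x)})$ by the classical coding theorem. Hence, for every prefix-free machine $M$,
\begin{equation}\label{eq-lower}
K(x)\leq\Km_M(x)+O(1).
\end{equation}
For a computable measure $\nu$, let $\MLR_\nu$ be the class of $\nu$-Martin-L\"of random sequences. The Levin-Schnorr theorem states that $X\in\MLR_\nu$ if and only if $K(X\upto n)\geq\ell_\nu(X\upto n)-O(1)$, where $-\log0=\infty$.

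A \emph{request sequence} is a non-empty finite sequence $(r_0,\dots,r_i)$ of natural numbers whose \emph{weight} $\sum_{j\leq i}2^{-r_j}$ is at most $1$. An \emph{allocator} assigns a string to each request sequence, in such a way that the strings $\sigma_0,\dots,\sigma_i$ assigned to the non-empty initial segments of $(r_0,\dots,r_i)$ are pairwise incomparable. The KC theorem provides a computable allocator with $|\sigma_i|=r_i$.

\section{Stationary length functions}\label{sec-over}

For real $t>0$ and $c\in\omega$, let
\[
\G_{t,c}=\{X\in\cs:(\exists k)\ t\leq\ell(X\upto k)\leq t+c\}.
\]
The main result of this section does not involve computability.

\begin{thm}\label{thm-over}
Let $\mu$ be a stationary measure of full support and positive entropy. Then $\inf_{t>0}\mu(\G_{t,c})>0$ for some $c$. If $\mu$ is ergodic, then $\inf_{t>0}\mu(\G_{t,c})\to1$ as $c\to\infty$.
\end{thm}

\subsection{Some inequalities involving $\ell_\mu$}
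Fix $\mu$ as in the theorem, let $h=h(\mu)$, and fix a rational $\theta\in(0,h)$. For $s\leq k$, put $I(s,k)=\ell(X\upto[s,k))$. This random variable is non-increasing in $s$ and increasing in $k$. For $C\in\omega$, define
\[
\F_C=\{X: I(0,k)-I(n,k)\geq\theta n-C\text{ for all }n\leq k\}.
\]
So $X\in\F_C$ means that each initial segment of $X$ remains improbable, however many of the following bits are known.

\begin{lem}\label{lem-F}
The increasing union $\bigcup_C\F_C$ has positive measure, and it has measure $1$ if $\mu$ is ergodic. Moreover, if $T^sX\in\F_C$, then $X\in\F_{C+s}$.
\end{lem}

\begin{proof}
Let $g_j=I(0,j+1)-I(1,j+1)\geq0$, the information in $X(0)$ given the next $j$ bits. By martingale convergence, $g_j$ converges almost surely to the information in $X(0)$ given $TX$, which has expectation $h$. By monotone convergence there is a $J$ such that $f=\min\{J,\inf_{j\geq J}g_j\}$ satisfies $\E f>\theta$. For $n\leq k$,
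\[
I(0,k)-I(n,k)=\sum_{i<n}g_{k-i-1}(T^iX)\geq\sum_{i<n-J}f(T^iX).
\]
By Birkhoff's theorem, the averages of $f$ converge to a limit greater than $\theta$ on a set of positive measure, and almost everywhere if $\mu$ is ergodic. Every point of this set lies in some $\F_C$.

Now let $T^sX\in\F_C$. If $s\leq n\leq k$, then $I(0,k)-I(n,k)\geq I(s,k)-I(n,k)\geq\theta n-s-C$. If $n<s$, then $\theta n-s-C$ is negative and there is nothing to prove.
\end{proof}

The next lemma is the key step. Expensive bits are rare. If the first crossing of a level were likely to occur at such a bit, then many starting positions would have to cross that level at the same bit. On $\F_C$ this cannot happen.

\begin{lem}\label{lem-transport}
Let $L_j=\lfloor(j+1+C)/\theta\rfloor+1$. For all $t>0$ and $c\in\omega$,
\[
\mu(\F_C\setminus\G_{t,c})\leq\sum_{j\geq c}L_j2^{1-j}.
\]
\end{lem}

\begin{proof}
Let $k(s)$ be the least $k$ with $I(s,k)\geq t$, or $\infty$ if there is none. Then $k(s)>s$, and $k(s)$ is non-decreasing in $s$. Let $\mathcal{E}_j$ be the event that
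\[
k(0)<k(L_j)\quad\text{and}\quad I(0,k(0))>t+j.
\]
Suppose that $X\in\F_C\setminus\G_{t,c}$. Since $I(0,n)\geq\theta n-C$, the number $k=k(0)$ is finite, and $t+j<I(0,k)\leq t+j+1$ for some integer $j\geq c$. If $k(L_j)=k$, then $k>L_j$ and
\[
I(0,k)-I(L_j,k)\leq j+1<\theta L_j-C,
\]
which is impossible. So $X\in\mathcal{E}_j$, and it suffices to prove that $\mu(\mathcal{E}_j)\leq L_j2^{1-j}$.

Fix $m\geq1$, and let $R$ be the number of $s<m$ such that
\[
k(s)=m<k(s+L_j)\quad\text{and}\quad I(s,m)>t+j.
\]
By stationarity, the probability that $s$ is counted is $\mu(\mathcal{E}_j\cap\{k(0)=m-s\})$. Hence $\E R=\mu(\mathcal{E}_j\cap\{k(0)\leq m\})$. Two counted values of $s$ differ by less than $L_j$, because $k(\cdot)$ is non-decreasing. Thus $R\leq L_j$.

To bound the probability that $R>0$, we use an argument of Chung \cite{Chu61}. If $s$ is counted, then $I(s,m)-I(s,m-1)>j$. So, with $i=X(m-1)$, the string $X\upto(m-1)$ has a shortest suffix $\tau$ such that $\mu(\tau i)<2^{-j}\mu(\tau)$. For fixed $i$, none of the strings $\tau$ that arise in this way is a suffix of another, so their measures sum to at most $1$ by stationarity. Summing $\mu(\tau i)$ over $\tau$ and $i$ gives $\mu(R>0)\leq2^{1-j}$. Therefore $\E R\leq L_j2^{1-j}$, and we let $m\to\infty$.
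\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-over}]
By Lemma \ref{lem-transport}, $\lim_{c\to\infty}\inf_t\mu(\G_{t,c})\geq\mu(\F_C)$ for every $C$. Now apply Lemma \ref{lem-F}.
\end{proof}

\subsection{Working inside a cylinder}
Without sub-additivity, we cannot bound the cost of putting a coding string in front of a description. We will instead build descriptions that already extend a prescribed string $\rho$.

\begin{dfn}
A pair $(\rho,C)\in\str\times\omega$ is \emph{admissible} if $\mu(\cyl\rho\setminus\F_C)\leq\mu(\rho)/16$.
\end{dfn}

\begin{lem}\label{lem-adm}
Let $\mu$ be a computable stationary measure of full support and positive entropy.
\begin{enumerate}[(i)]
\item There is an admissible pair.
\item If $\mu$ is ergodic, then from any $\rho$ we can compute a $C$ such that $(\rho,C)$ is admissible.
\item From an admissible pair $(\rho,C)$ we can compute a $c$ such that $\mu(\cyl\rho\cap\G_{t,c})\geq\frac78\mu(\rho)$ for all $t>0$.
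\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply the Lebesgue density theorem for $\mu$ to a set $\F_C$ of positive measure. For (iii), take $c$ so large that the bound in Lemma \ref{lem-transport} is less than $\mu(\rho)/16$.

For (ii) we use an averaging argument from \cite{BDHMS12}. Fix $C_0$ such that $\B=\cs\setminus\F_{C_0}$ has measure at most $1/32$. Given $\rho$, let $f_S=\frac1S\sum_{i<S}1_{\cyl\rho}\circ T^i$, and search for an $S$ with $\E|f_S-\mu(\rho)|<\mu(\rho)/32$. The search halts by the ergodic theorem. If $X\notin\F_{C_0+S}$, then $T^sX\in\B$ for all $s\leq S$ by Lemma \ref{lem-F}. Using stationarity, we obtain
\[
\mu(\cyl\rho\setminus\F_{C_0+S})\leq\frac1S\sum_{s=1}^S\mu(\cyl\rho\cap T^{-s}\B)=\int_{T^{-S}\B}f_S\,d\mu\leq\mu(\rho)\mu(\B)+\frac{\mu(\rho)}{32}\leq\frac{\mu(\rho)}{16}.\qedhere
\]
\end{proof}

\section{A KC theorem for stationary length functions}\label{sec-KC}

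\begin{thm}[$\mu$-KC Theorem]\label{thm-KC}
Let $\mu$ be a computable stationary measure of full support and entropy $h>0$, and let $(\rho,C)$ be admissible. Then there are $d\in\omega$ and an allocator whose strings satisfy
\[
\rho\preceq\sigma_i\qquad\text{and}\qquad\ell(\sigma_i)<r_i+d.
\]
The number $d$ is computable from $(\rho,C)$. The allocator is computable relative to the real $h$, uniformly in $(\rho,C)$.
\end{thm}

If the requests arrive in non-decreasing order, a greedy method works, and it needs neither the entropy nor stationarity. We treat this case first, as we will use it separately.

\begin{prop}\label{prop-ordered}
Let $\mu$ be any computable measure of full support, and suppose that
\begin{equation}\label{eq-supply}
\mu(\cyl\rho\cap\G_{t,c})\geq\mu(\rho)/2\quad\text{for all integers }t\geq1.
\end{equation}
Then from $(\rho,c)$ we can compute a number $d$ and an allocator, defined on the non-decreasing request sequences, with $\rho\preceq\sigma_i$ and $\ell(\sigma_i)<r_i+d$.
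\end{prop}

\begin{proof}
Compute an integer $t_0>\ell(\rho)+2$. Given the request $r_i$, put $t=r_i+t_0$. Search for a string $\sigma_i\succeq\rho$, incomparable with the earlier strings, such that $\ell(\sigma_i)<t+c+2$, $\hat\ell(\sigma_i)\geq t$, and $\hat\ell<t$ on all proper initial segments of $\sigma_i$.

Such a string exists. The earlier strings have total measure at most $2^{1-t_0}<\mu(\rho)/2$, so some $X\in\cyl\rho\cap\G_{t+1,c}$ extends none of them. Let $\sigma$ be the shortest initial segment of $X$ with $\hat\ell(\sigma)\geq t$. Then $\rho\preceq\sigma$ and $\ell(\sigma)\leq t+c+1$. Finally, $\sigma$ is not a proper initial segment of an earlier string, since the earlier requests were at most $r_i$.
\end{proof}

In general, strings chosen for long requests may be so scattered that they block every candidate for a later short request. To prevent this, we will partition $\cyl\rho$ according to a binary tree of \emph{addresses}, so that most addresses receive a fair share of strings of all large lengths at once.

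\subsection{Conditioning on later bits}
Let $\mu$ be as in Theorem \ref{thm-KC}. In this subsection we fix $c\in\omega$, an integer $n\geq c+2$, and a power of two $\eta$ with $2^{-n}\leq\eta\leq1/2$. Write $Z=X\upto n$ and $Y=T^nX$. For strings $u$ of length $n$, put
\[
p_k(u)=\frac{\mu(u\,(Y\upto k))}{\mu(Y\upto k)},\qquad\text{and let}\qquad a_k=-\log p_k(Z)\geq0.
\]
By stationarity, $p_k$ is the conditional distribution of $Z$ given $Y\upto k$. It converges almost surely to the conditional distribution $p_\infty$ of $Z$ given $Y$. We have
\begin{equation}\label{eq-split}
\ell(X\upto(n+k))=\ell(Y\upto k)+a_k,
\end{equation}
and $\E a_k=H_{n+k}-H_k$ is non-increasing with limit $nh$.

\begin{lem}\label{lem-mart}
\begin{enumerate}[(i)]
\item $\mu(\sup_ka_k>2n)\leq\eta$.
\item Let $\kappa\leq\kappa'$ be bounded stopping times for the sequence $Y$. Then $\E a_\kappa\geq\E a_{\kappa'}$. If $\E a_\kappa-\E a_{\kappa'}\leq\eta^4/2$, then
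\[
\E\|p_\kappa-p_{\kappa'}\|_1\leq\eta^2\qquad\text{and}\qquad\mu\Bigl(\max_{\kappa\leq k\leq\kappa'}|a_k-a_\kappa|>2\eta\Bigr)\leq\eta.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The ratios $2^{a_k}=\mu(Y\upto k)/\mu(X\upto(n+k))$ form a martingale of mean $2^n$ with respect to the filtration given by $X\upto(n+k)$. Doob's maximal inequality bounds the probability in (i) by $2^{-n}$.

The difference $\E a_\kappa-\E a_{\kappa'}$ is the expectation of the relative entropy $D(p_{\kappa'}\|p_\kappa)$, so it is non-negative. Pinsker's inequality $\|p-q\|_1^2\leq2D(p\|q)$ and Jensen's inequality give the first bound in (ii). Next, $M_k=2^{a_{\min(k,\kappa')}-a_{\min(k,\kappa)}}$ is a martingale, and
\[
\E|M_{\kappa'}-1|=\E\left|\frac{p_\kappa(Z)}{p_{\kappa'}(Z)}-1\right|=\E\|p_\kappa-p_{\kappa'}\|_1\leq\eta^2.
\]
By Doob's inequality, $\max_k|M_k-1|\leq\eta$ with probability at least $1-\eta$. On this event, $|\log M_k|\leq2\eta$ for all $k$.
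\end{proof}

Now fix any $N$ such that
\begin{equation}\label{eq-N}
H_{n+N}-H_N-nh<\eta^4/2.
\end{equation}
All sufficiently large $N$ satisfy this. Finding one is the only step for which we will need the real $h$. Applying Lemma \ref{lem-mart}(ii) with $\kappa=N$ and letting $\kappa'\to\infty$, we get
\begin{equation}\label{eq-tail}
\E\|p_N-p_\infty\|_1\leq\eta^2\qquad\text{and}\qquad\mu\Bigl(\sup_{k\geq N}|a_k-a_N|>2\eta\Bigr)\leq\eta.
\end{equation}

It is convenient to smooth the indicator of $\G_{t,c}$. Let $\psi(x)=\max\{0,1-\mathrm{dist}(x,[0,c])\}$, a $1$-Lipschitz function, and for integers $t\geq1$ put
\[
\phi_t(X)=\sup_m\psi(\ell(X\upto m)-t).
\]
Then $\phi_t=1$ on $\G_{t,c}$. Also, $\phi_t(X)>0$ exactly when $X$ has an initial segment $\sigma$ with $t-1<\ell(\sigma)<t+c+1$. By a \emph{statistic} we mean a function of $X\upto(n+N)$.

\begin{lem}\label{lem-stat}
From $c,n,\eta,N$ we can compute a finite list of statistics, whose ranges have total size at most $2^9n^3\eta^{-6}$, with the following property. For every integer $t\geq1$ there are a statistic $S$ on the list and a Borel function $G$ with values in $[0,1]$ such that $\E|\phi_t-G(S,Y)|\leq8\eta$.
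\end{lem}

\begin{proof}
For $r\in\omega$, let $\kappa_r=\min(\{k:\hat\ell(Y\upto k)\geq r\}\cup\{N\})$ and $e_r=\E a_{\kappa_r}$. The numbers $e_r$ lie in $[0,n]$, are uniformly computable and non-increasing, and are constant from a computable point on.

We first cut $\omega$ into intervals on which $e_r$ is nearly constant. Put $\zeta=\eta^4/10$, and compute an eventually constant sequence of rationals $\hat e_r$ with $|\hat e_r-e_r|\leq\zeta$. Let $q_0=0$, and let $q_{i+1}$ be the least $r>q_i$ with $\hat e_r<\hat e_{q_i}-3\zeta$, or $\infty$ if there is none. On $[q_i,q_{i+1})$ the value $e_r$ varies by at most $5\zeta=\eta^4/2$. Since $e_{q_i}-e_{q_{i+1}}>\zeta$ whenever $q_{i+1}$ is finite, there are at most $11n\eta^{-4}$ intervals.

Call $t$ \emph{regular} if $[t-3n,t+n]$ is contained in one of these intervals, and \emph{exceptional} otherwise. An exceptional $t$ satisfies $t-3n<q_i\leq t+n$ for some $i$, so there are at most $44n^2\eta^{-4}$ exceptional values. To \emph{round} a computable quantity in $[0,1]$ or $[0,2n]$ will mean to compute a multiple of $\eta$ in the same interval that is within $\eta$ of it.

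\smallskip
\emph{Regular values.} For each interval, put on the list a rounding $S_i$ of $\min(a_{\kappa_{q_i}},2n)$. Suppose that $[t-3n,t+n]\subseteq[q_i,q_{i+1})$. Let $\kappa=\kappa_{q_i}$, $\kappa'=\kappa_{t+n}$, and
\[
G(S_i,Y)=\sup_k\psi(\ell(Y\upto k)+S_i-t).
\]
By Lemma \ref{lem-mart} and (\ref{eq-tail}), outside an event of probability at most $3\eta$ we have
\[
a_k\leq2n\ \text{ and }\ |a_k-a_{\min(k,N)}|\leq2\eta\ \text{ for all }k,\qquad|a_k-a_\kappa|\leq2\eta\ \text{ for }\kappa\leq k\leq\kappa'.
\]
Assume that these hold. Initial segments of length less than $n$ contribute nothing to $\phi_t$, since on them $\ell\leq a_0\leq2n\leq t-1$. Hence $\phi_t=\sup_k\psi(\ell(Y\upto k)+a_k-t)$ by (\ref{eq-split}). If the $k$th term of either supremum is non-zero, then
\[
t-2n-1<\ell(Y\upto k)<t+c+1.
\]
It follows that $\hat\ell(Y\upto k)\geq t-3n\geq q_i$, and that $\hat\ell(Y\upto k')<t+n$ for all $k'\leq k$. Thus $\kappa\leq\min(k,N)\leq\kappa'$, and so $|a_k-S_i|\leq5\eta$. As $\psi$ is $1$-Lipschitz, $|\phi_t-G(S_i,Y)|\leq5\eta$. Adding the probability of the excluded event gives the bound $8\eta$.

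\smallskip
\emph{Exceptional values.} For each exceptional $t$, put on the list the pair $S=(S',S'')$, where $S'$ is a rounding of $\max_{m\leq n+N}\psi(\ell(X\upto m)-t)$ and $S''$ is a rounding of $\min(a_N,2n)$. Let
\[
G(S,Y)=\max\Bigl\{S',\ \sup_{k\geq N}\psi(\ell(Y\upto k)+S''-t)\Bigr\}.
\]
By Lemma \ref{lem-mart}(i) and (\ref{eq-tail}), we have $|\phi_t-G(S,Y)|\leq3\eta$ outside an event of probability at most $2\eta$.

\smallskip
The list has at most $55n^2\eta^{-4}$ members, each with at most $6n\eta^{-2}$ values.
\end{proof}

We can now split all of the functions $\phi_t$ simultaneously, by a choice of random signs.

\begin{lem}\label{lem-sign}
Let $\B_1,\dots,\B_m$ be sets determined by $X\upto(n+N)$, on each of which
\[
a_N\geq20+6\log n+14\log(1/\eta).
\]
From these sets and $c,n,\eta,N$ we can compute a function $\chi:\{0,1\}^n\to\{-1,1\}$ such that
\[
\sum_{i=1}^m\ \sup_{t\geq1}\left|\int_{\B_i}\chi(Z)\phi_t\,d\mu\right|\leq10m\eta.
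\]
\end{lem}

\begin{proof}
Put
\[
\Delta_i(\chi)=\sum_{(S,v)}\E\,\Bigl|\sum_{u:\ uY\in\B_i,\ S(uY)=v}\chi(u)p_N(u)\Bigr|,
\]
where $S$ runs over the list from Lemma \ref{lem-stat} and $v$ runs over the range of $S$. The inner sum depends only on $Y\upto N$, so $\Delta_i(\chi)$ is computable.

Given $t$, take $S$ and $G$ from Lemma \ref{lem-stat}. We replace $\phi_t$ by $G(S,Y)$ and condition on $Y$. Then we replace $p_\infty$ by $p_N$, using (\ref{eq-tail}), and group the terms by the value of $S$. This gives
\[
\left|\int_{\B_i}\chi(Z)\phi_t\,d\mu\right|\leq8\eta+\E\,\Bigl|\sum_{u:\ uY\in\B_i}\chi(u)p_\infty(u)G(S(uY),Y)\Bigr|\leq8\eta+\eta^2+\Delta_i(\chi).
\]
The right-hand side does not depend on $t$.

Now choose the signs $\chi(u)$ independently and uniformly. If $uY\in\B_i$, then $p_N(u)\leq2^{-20}n^{-6}\eta^{14}$. Since $\sum_up_N(u)=1$, for fixed $Y$ each inner sum in $\Delta_i$ has second moment at most $2^{-20}n^{-6}\eta^{14}$. So the average of $\Delta_i(\chi)$ over $\chi$ is at most
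\[
2^9n^3\eta^{-6}\cdot2^{-10}n^{-3}\eta^7=\eta/2.
\]
We can therefore find by search a $\chi$ with $\sum_i\Delta_i(\chi)<m\eta$.
\end{proof}

\subsection{Constructing the allocator}

\begin{proof}[Proof of Theorem \ref{thm-KC}]
Take $c$ from Lemma \ref{lem-adm}(iii). Compute integers $b$ and $B$ such that
\[
2^{-b}\leq2^{-9}\mu(\rho),\qquad B\geq\max\{|\rho|,c+2\},\qquad\theta B\geq C+21+6\log B+14b.
\]
Put $n_j=B(j+1)$ and $\eta_j=2^{-2j-b}$. Then $2^{-n_j}\leq\eta_j\leq1/2$. Since $\theta B\geq34$ and $\log(j+1)\leq j$, we also have
\begin{equation}\label{eq-param}
\theta n_j-C-1\geq20+6\log n_j+14\log(1/\eta_j).
\end{equation}

\emph{Step 1: addresses.} We define clopen sets $\A_w$ for $w\in\str$, beginning with $\A_\epsilon=\cyl\rho$. Suppose that they are defined for $|w|=j$. We use the previous subsection with $n=n_j$ and $\eta=\eta_j$. With the help of $h$, find an $N$ that satisfies (\ref{eq-N}) and is so large that these sets are determined by $X\upto(n_j+N)$. By approximating $a_N$, compute a set $\D_j$, determined by the same bits, such that
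\[
\{a_N\geq\theta n_j-C\}\subseteq\D_j\subseteq\{a_N\geq\theta n_j-C-1\}.
\]
Since $a_N=I(0,n_j+N)-I(n_j,n_j+N)$, we have $\F_C\subseteq\D_j$. By (\ref{eq-param}), Lemma \ref{lem-sign} applies to the $2^j$ sets $\A_w\cap\D_j$, and it yields a function $\chi_j$. For $i\in\{0,1\}$, put
\[
\A_{wi}=\{X\in\A_w\cap\D_j:\chi_j(X\upto n_j)=(-1)^i\}.
\]
Say that a string $\sigma$ \emph{has address} $w$ if $|\sigma|\geq B|w|$ and $\chi_j(\sigma\upto n_j)=(-1)^{w(j)}$ for all $j<|w|$. Strings with incomparable addresses are incomparable.

\smallskip
\emph{Step 2: few addresses are poorly supplied.} For $|w|=j$, let
\[
V(w,t)=2^j\int_{\A_w}\phi_t\,d\mu,\qquad\delta(w)=\mu(\A_w\setminus\D_j)+\sup_{t\geq1}\left|\int_{\A_w\cap\D_j}\chi_j(X\upto n_j)\phi_t\,d\mu\right|.
\]
Then $V(\epsilon,t)\geq\frac78\mu(\rho)$, and
\begin{equation}\label{eq-step}
V(wi,t)=2^j\int_{\A_w\cap\D_j}\bigl(1+(-1)^i\chi_j(X\upto n_j)\bigr)\phi_t\,d\mu\geq V(w,t)-2^j\delta(w).
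\end{equation}
The sets $\A_w\setminus\D_{|w|}$ are pairwise disjoint subsets of $\cyl\rho\setminus\F_C$. Hence
\[
\sum_w\delta(w)\leq\frac{\mu(\rho)}{16}+\sum_j10\cdot2^j\eta_j\leq\frac{\mu(\rho)}8.
\]
Define $\phi'_t$ like $\phi_t$, but with the supremum restricted to $m\leq(t+c+1+C)/\theta$. Then $\phi'_t\leq\phi_t$, with equality on $\F_C$. The number $V'(w,t)=2^{|w|}\int_{\A_w}\phi'_t\,d\mu$ can be computed from $w$, $\A_w$ and $t$. Call $w$ \emph{poor} if $V'(w,t)<\mu(\rho)/2$ for some $t\geq1$.

We claim that every prefix-free set $P$ of poor addresses satisfies $\sum_{w\in P}2^{-|w|}\leq1/2$. For poor $w$, iterating (\ref{eq-step}) gives
\[
\frac38\mu(\rho)\leq\sum_{v\preceq w}2^{|v|}\delta(v)+2^{|w|}\mu(\A_w\setminus\F_C).
\]
Multiply by $2^{-|w|}$ and sum over $w\in P$. By Kraft's inequality, each $\delta(v)$ receives a total coefficient of at most $1$. The sets $\A_w$ for $w\in P$ are disjoint subsets of $\cyl\rho$. Therefore
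\[
\frac38\mu(\rho)\sum_{w\in P}2^{-|w|}\leq\frac{\mu(\rho)}8+\frac{\mu(\rho)}{16},
\]
which proves the claim.

\smallskip
\emph{Step 3: batches.} Let $j(t)=\lceil2\log t\rceil$. Compute $t_0\geq b+3$ such that $t\geq b+(B+1)j(t)$ for all $t\geq t_0$. Suppose that $t\geq t_0$, $|w|=j=j(t)$, and $V'(w,t)>\mu(\rho)/4$. Then $\A_w\cap\{\phi_t>0\}$ has measure greater than $2^{7-b-j}$. Each of its members has a shortest initial segment $\sigma$ with $t-1<\ell(\sigma)<t+c+1$. These strings form a prefix-free set, and each has measure less than $2^{1-t}$, so there are more than $2^{t+6-b-j}$ of them. Fewer than $2^{Bj}\leq2^{t-b-j}$ of them have length less than $Bj$. The others extend $\rho$ and have address $w$.

We can thus find by search $2^{t-b-j}$ pairwise incomparable strings that extend $\rho$, have address $w$, and satisfy $\ell(\sigma)<t+c+1$. We call such a collection a \emph{$t$-batch}.

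\smallskip
\emph{Step 4: serving the requests.} To serve a request $r$, put $t=r+t_0$ and return an unused string from the current $t$-batch. If there is no such string, first obtain a new $t$-batch as follows. Ask the ordinary KC allocator for a string $w$ of length $j(t)$, and compute until one of the inequalities
\[
V'(w,t)>\mu(\rho)/4,\qquad V'(w,t)<\mu(\rho)/2
\]
is verified. In the first case, accept $w$ and find a $t$-batch with address $w$. In the second case, discard $w$ and ask again. (Barmpalias and Lewis-Pye \cite{BL19} repeat requests in a similar way to avoid a small open set.) A single run of the ordinary allocator is used for all $t$.

We check that this run never exceeds weight $1$. The discarded addresses have total weight at most $1/2$, by Step 2. If $m_t$ requests with $r+t_0=t$ have been received, then at most $1+m_t2^{b+j(t)-t}$ addresses have been accepted for $t$. So the accepted addresses have total weight at most
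\[
\sum_{t\geq t_0}\bigl(t^{-2}+m_t2^{b-t}\bigr)\leq\frac1{t_0-1}+2^{b-t_0}\leq\frac14.
\]
A further address has weight at most $t_0^{-2}<1/4$, so we may always ask for it. By Step 2, only finitely many addresses of a given length can be discarded. Hence every request is served.

The strings returned are pairwise incomparable, and the theorem holds with $d=t_0+c+1$. This number was computed without using $h$.
\end{proof}

\section{$\Km$-incompressibility and randomness}\label{sec-MLR}

We now apply these results to complexity, beginning with the coding theorem.

\begin{thm}\label{thm-coding}
Let $\mu$ be a computable stationary measure of full support and positive entropy.
\begin{enumerate}[(i)]
\item If $h(\mu)$ is computable, then $\Km_M(x)=K(x)+O(1)$ for some prefix-free machine $M$. If $\mu$ is also ergodic, then $M$ can be any universal machine.
\item If $\mu$ is ergodic, then $\Km(x)\leq K(x)+f(K(x))+O(1)$ for every computable order $f$.
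\end{enumerate}
\end{thm}

The following lemma takes the place of the invariance theorem.

\begin{lem}\label{lem-univ}
Let $(M_\rho)_{\rho\in\str}$ be a uniformly computable family of prefix-free machines such that every string in $\dom(M_\rho)$ extends $\rho$. Then $U$ extends $M_\rho$ for some $\rho$. In particular, $\Km\leq\Km_{M_\rho}$ for this $\rho$.
\end{lem}

\begin{proof}
Let $\rho_e=z_e1^e0$, and define a prefix-free machine by $M(1^e0\tau)\simeq M_{\rho_e}(\rho_e\tau)$. There is an $e$ such that $U(z_e\tau)\simeq M(\tau)$ for all $\tau$. For this $e$ we have $U(\rho_e\tau)\simeq M_{\rho_e}(\rho_e\tau)$ for all $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-coding}]
(i) The lower bound is (\ref{eq-lower}). Let $\tau_0,\tau_1,\dots$ be a computable enumeration of $\dom(U)$ without repetitions. Given an admissible pair $(\rho,C)$, send the requests $|\tau_i|$ to the allocator of Theorem \ref{thm-KC}, and set $M_\rho(\sigma_i)=U(\tau_i)$. Then $\Km_{M_\rho}\leq K+d$. If $\mu$ is ergodic, then by Lemma \ref{lem-adm}(ii) we can do this uniformly for every $\rho$, and Lemma \ref{lem-univ} applies.

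(ii) For each $R$ there are only finitely many request sequences with all entries at most $R$. An allocator for these sequences is a finite table. The property that a table satisfies the conclusion of Theorem \ref{thm-KC}, for given $\rho$ and $d$, is c.e. For the $d$ computed in that theorem such a table exists, so we can find one without knowing $h(\mu)$.

Given $\rho$, use Lemma \ref{lem-adm}(ii) and Theorem \ref{thm-KC} to compute the constant $d_i$ for each string $\rho1^i0$. Compute $R_0<R_1<\cdots$ with $f(R_i)\geq d_{i+1}$. For each $i$, find a table for $\rho1^i0$, $d_i$ and $R_i$, and use it as in (i) to translate the $U$-programs of length at most $R_i$. Together these translations form a prefix-free machine $M_\rho$. If $R_i<K(x)\leq R_{i+1}$, then
\[
\Km_{M_\rho}(x)\leq K(x)+d_{i+1}\leq K(x)+f(K(x)).
\]
If $K(x)\leq R_0$, then $\Km_{M_\rho}(x)\leq K(x)+d_0$. Now apply Lemma \ref{lem-univ}.
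\end{proof}

In probabilistic terms, part (i) says that a single program accounts for a fixed fraction of the probability of each output.

\begin{cor}
If $\mu$ is a computable ergodic measure of full support whose entropy is positive and computable, then the three quantities
\[
\max_{U(\sigma)=x}\mu(\sigma),\qquad\sum_{U(\sigma)=x}\mu(\sigma),\qquad2^{-K(x)}
\]
agree up to constant factors independent of $x$.
\end{cor}

Next we turn to the Levin-Schnorr theorem. For continuous $\nu$, it requires no assumption on the computability of the entropy.

\begin{thm}\label{thm-LS}
Let $\mu$ be a computable stationary measure of full support and positive entropy, and let $\nu$ be a computable measure. Suppose that $\nu$ is continuous or that $h(\mu)$ is computable. Then there is a prefix-free machine $M$ such that, for all $X\in\cs$,
\begin{equation}\label{eq-LS}
X\in\MLR_\nu\quad\Longleftrightarrow\quad\Km_M(X\upto n)\geq\ell_\nu(X\upto n)-O(1).
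\end{equation}
If $\mu$ is ergodic, then $M$ can be any universal machine.
\end{thm}

\begin{lem}\label{lem-LS}
Let $\mu$ be any computable measure of full support, and let $\nu$ be a continuous computable measure. From a pair $(\rho,c)$ satisfying (\ref{eq-supply}) we can compute a prefix-free machine $M$ that satisfies (\ref{eq-LS}) and whose domain consists of extensions of $\rho$.
\end{lem}

\begin{proof}
The direction $(\Rightarrow)$ holds for every machine, by (\ref{eq-lower}) and the Levin-Schnorr theorem. For $(\Leftarrow)$, we refine a test so that its requests are non-decreasing.

Let $(W_k)_{k\geq3}$ be uniformly c.e.\ prefix-free sets with $\sum_{\tau\in W_k}\nu(\tau)\leq4^{-k}$, such that every $X\notin\MLR_\nu$ has an initial segment in each $W_k$. Enumerate the pairs $(k,\tau)$ with $\tau\in W_k$, without repetitions. Let $(k,\tau)$ be pair number $s\in\omega$, and let $r$ be the largest request made so far, or $0$ if there is none. By continuity and compactness, we can find $m\geq|\tau|$ such that $\nu(x)<2^{-r-k-1}$ for all $x$ of length $m$. For each $x\succeq\tau$ of length $m$, compute a rational $y_x$ with
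\[
2^k\nu(x)<y_x\leq2^k\nu(x)+\min\{2^{-r-1},2^{-s-m-3}\},
\]
and put $r_x=\lfloor-\log y_x\rfloor$. Then $r\leq r_x\leq\ell_\nu(x)-k$. Send these requests, in non-decreasing order, to the allocator of Proposition \ref{prop-ordered}, and let $M$ map the string returned for $r_x$ to $x$.

Since $2^{-r_x}\leq2y_x$, the total weight of all requests is at most $2\sum_{k\geq3}2^{-k}+\sum_{s\geq0}2^{-s-2}=1$. If $X\notin\MLR_\nu$, then for every $k\geq3$ some initial segment $x$ of $X$ satisfies $\Km_M(x)<r_x+d\leq\ell_\nu(x)-k+d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-LS}]
If $h(\mu)$ is computable, combine Theorem \ref{thm-coding}(i) with the Levin-Schnorr theorem. If $\nu$ is continuous, apply Lemma \ref{lem-LS} to a pair $(\rho,c)$ given by Lemma \ref{lem-adm}. In the ergodic case this can be done uniformly for all $\rho$. Lemma \ref{lem-univ} then gives $(\Leftarrow)$ for $U$, and $(\Rightarrow)$ holds for every machine.
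\end{proof}

Taking $\nu=\mu$, we find that a sequence is random exactly when its initial segments have no descriptions much cheaper than themselves.

\begin{cor}
Let $\mu$ be a computable ergodic measure of full support and positive entropy. Then $X\in\MLR_\mu$ if and only if $\Km(X\upto n)\geq\ell_\mu(X\upto n)-O(1)$.
\end{cor}

To compare this with \cite{FP16}, let $\alpha\geq1$ be computable. Let $\ell_\alpha(\sigma)$ be the number of $1$'s in $\sigma$ plus $\alpha$ times the number of $0$'s, and let $K^{(\alpha)}$ be the corresponding complexity. If $p_\alpha\in[1/2,1)$ solves $p^\alpha=1-p$, then $\mu_\alpha(\sigma)=p_\alpha^{\ell_\alpha(\sigma)}$ is a Bernoulli measure. Theorem \ref{thm-LS} with $\mu=\mu_\alpha$ and $\nu=\mu_\beta$ is the main theorem of \cite{FP16}.

Fraize and Porter call $X$ \emph{$(\alpha,\beta)$-incompressible} if $K^{(\alpha)}(X\upto n)\geq\ell_\beta(X\upto n)-O(1)$. They showed that for $\alpha>\beta=1$ such a sequence need not be random for any computable measure, and they asked about the case $\alpha>\beta>1$. Their argument extends to this case by a block substitution; only (\ref{eq-lower}) is needed from the present paper.

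\begin{prop}
For computable $\alpha>\beta\geq1$, there is an $(\alpha,\beta)$-incompressible sequence that is not Martin-L\"of random with respect to any computable measure.
\end{prop}

\begin{proof}
Let $\nu=\mu_\beta$ and $\gamma=\log p_\alpha/\log p_\beta$. Since $p_\alpha>p_\beta$, we have $\gamma<1$. By (\ref{eq-lower}), $X$ is $(\alpha,\beta)$-incompressible whenever $K(X\upto n)\geq\gamma\ell_\nu(X\upto n)-O(1)$. Fix $q\in(\gamma,1)$. By the asymptotic equipartition property, there are $k,m\geq1$ and $2^m$ strings $\tau$ of length $k$ with $\gamma\ell_\nu(\tau)\leq qm$.

Greenberg and Miller \cite{GM11} constructed a sequence $W$ with $K(W\upto n)/n\to1$ that computes no Martin-L\"of random sequence. Obtain $X$ by replacing the successive $m$-bit blocks of $W$ by the above strings, according to a fixed bijection. For $ik\leq n<(i+1)k$,
\[
K(X\upto n)\geq K(W\upto im)-O(1)\geq qim-O(1)\geq\gamma\ell_\nu(X\upto n)-O(1).
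\]
Now $X\equiv_TW$ is non-computable. Every non-computable sequence that is random for a computable measure computes a Martin-L\"of random sequence \cite{ZL70,Kau91}, so $X$ is not random for any such measure.
\end{proof}

\section{Two counterexamples}\label{sec-counter}

We first show that positive entropy cannot be omitted from Theorems \ref{thm-coding}(i) and \ref{thm-LS}.

\begin{thm}\label{thm-zero}
There are a computable ergodic measure $\mu$ of full support and entropy $0$ and a continuous computable measure $\nu$ such that (\ref{eq-LS}) fails for every prefix-free machine $M$. Consequently, no $M$ satisfies $\Km_M=K+O(1)$.
\end{thm}

\begin{proof}
Let $m_k=16^k$ and $L_k=2^{m_k}$. We define $\{0,1\}$-valued functions $f_k$ on the $2$-adic integers. Let $f_0=0$. Let $f_{k+1}(y)=z_k(i)$ if $y\equiv i\pmod{L_{k+1}}$ for some $i<|z_k|$, and let $f_{k+1}(y)=f_k(y)$ otherwise. Then $f_k$ has period $L_k$. With respect to Haar measure, $f_k$ converges almost everywhere to a function $f$, and $f\neq f_k$ on a set of measure at most $\delta_k=2(k+1)/L_{k+1}$.

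Let $\mu$ be the distribution of $f(y)f(y+1)f(y+2)\cdots$ for Haar-random $y$. As a factor of the odometer $y\mapsto y+1$, it is ergodic and has entropy $0$. It is computable, since replacing $f$ by $f_k$ changes $\mu(\sigma)$ by at most $|\sigma|\delta_k$. It has full support, since $\mu(z_k)\geq1/L_{k+1}-|z_k|\delta_{k+1}>0$.

A string that does not occur in the periodic sequence $f_k(0)f_k(1)\cdots$ has a substring of length at most $L_k+1$ that does not occur in it. So its measure is at most $(L_k+1)\delta_k\leq L_k^{-13}$. On the other hand, a prefix-free set contains at most $L_k$ strings that do occur. Hence, for any prefix-free machine $M$, the set $D_k=\{x:\Km_M(x)<13m_k\}$ has at most $L_k$ members.

Let $\nu$ be the product measure made of consecutive blocks, where block $k$ consists of $L_k+1$ biased bits, each equal to $1$ with probability $L_k^{-2}$, followed by one fair bit. This measure is computable and continuous. We build $X$ with exactly one $1$ in each block. If $x$ is the part of $X$ before block $k$, then the strings $x0^i1$ for $i\leq L_k$ are pairwise incomparable. Choose one that is not an initial segment of any member of $D_k$, and complete the block with $0$'s.

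Since $\sum_k(L_k+1)L_k^{-2}<\infty$, the sequence $X$ fails a Solovay test for $\nu$, and the biased $0$'s of $X$ have bounded total $\ell_\nu$-cost. If the last $1$ in $X\upto n$ belongs to block $k$, then $X\upto n\notin D_k$, and so
\[
\ell_\nu(X\upto n)\leq\sum_{i\leq k}(2m_i+1)+O(1)\leq13m_k+O(1)\leq\Km_M(X\upto n)+O(1).\qedhere
\]
\end{proof}

Our second example shows that for general measures the coding theorem is stronger than the Levin-Schnorr theorem for continuous $\nu$. In particular, the conclusion of Theorem \ref{thm-KC} does not follow from (\ref{eq-supply}) alone. The proof uses an allocation game, in the spirit of G\'acs \cite{Gac83}.

\begin{thm}\label{thm-sep}
There is a continuous computable measure $\mu$ of full support such that
\begin{enumerate}[(i)]
\item $\mu(\G_{t,0})\geq1/2$ for all integers $t\geq1$, and for each continuous computable $\nu$ some prefix-free machine satisfies (\ref{eq-LS});
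\item no prefix-free machine $M$ satisfies $\Km_M\leq K+O(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $s_m=4^m$. For each $m$ we partition $\cs$ into $2^{s_m}$ cylinders, the \emph{$m$-cells}, and give each of them measure $2^{-s_m}$. The $0$-cells are $\cyl0$ and $\cyl1$. At stage $m$ we select a union $\B_m$ of $m$-cells with $\mu(\B_m)\leq1/2$. Write $s=s_m$ and $q=2^{3s}$. A cell outside $\B_m$ is subdivided by appending all strings of length $3s$. A cell inside $\B_m$ is subdivided by appending the $q$ strings
\[
1,\ 01,\ \dots,\ 0^{q-2}1,\ 0^{q-1}.
\]
We make the selections so that, for a computable sequence $m_0<m_1<\cdots$, every union of $m_i$-cells of measure at most $1/2$ equals $\B_m$ for some $m\in[m_i,m_{i+1})$.

If $s_m\leq t<4s_m$, then every $X\notin\B_m$ lies in $\G_{t,0}$. Together with Lemma \ref{lem-LS}, this proves (i). For (ii), note that if $\ell(\sigma)<4s_m$, then $\cyl\sigma$ is a union of $(m+1)$-cells. If it also meets an $m$-cell $\cyl\tau\subseteq\B_m$, then $\sigma$ is an initial segment of $\tau0^\omega$. Hence:
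\begin{itemize}
\item[$(*)$] In a prefix-free set of strings with $\ell<4s_m$, at most $2^{s_m}$ have cylinders that meet $\B_m$.
\end{itemize}

Suppose that $\Km_M\leq K+O(1)$. We run a procedure for each $d\geq1$, all in parallel. For procedure $d$, to \emph{demand $k$ strings at stage $m$} is to issue ordinary KC requests of length $3s_m$ for $k$ fresh output strings, and then to wait until each has an $M$-description with $\ell<3s_m+d$. Only stages $m\geq m_d$ will be used, so $3s_m+d\leq4s_m$. Let $\T_i$ be the union of the $m_i$-cells that meet the cylinder of some description obtained so far by the procedure. Thus $\T_{i+1}\subseteq\T_i$. Put $e=d+4^d$.

As long as $\mu(\T_e)\leq1/2$, the procedure finds $m\in[m_e,m_{e+1})$ with $\B_m=\T_e$ and demands $2^{s_m}+1$ strings at stage $m$. If the demand is met, then $\T_e$ grows, by $(*)$. So there are finitely many such demands, and no stage is used twice.

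Once $\mu(\T_e)>1/2$, the procedure chooses $i\in[d,e)$ with $\mu(\T_i\setminus\T_{i+1})\leq4^{-d}$, and $m\in[m_i,m_{i+1})$ with $\B_m=\cs\setminus\T_i$. With $s=s_m$, it demands $2^{3s-d+2}$ strings at stage $m$. This demand cannot be met. Indeed, the new descriptions are incomparable with the old ones, and their cylinders are unions of $m_{i+1}$-cells, so they avoid the present $\T_{i+1}$. By $(*)$, at most $2^s$ of them meet $\B_m$. The rest lie in $\T_i\setminus\T_{i+1}$ and have measure greater than $2^{-3s-d}$, so there are at most $2^{3s-d}$ of them. But $2^s+2^{3s-d}<2^{3s-d+2}$.

Thus every procedure eventually waits forever. However, the requests of procedure $d$ have weight at most $\sum_{s\geq d}2^{1-2s}+2^{2-d}$, which is summable over $d$. By the KC theorem and our assumption on $M$, there is a single constant $d_0$ such that every string requested with length $r$ has an $M$-description with $\ell<r+d_0$. So no procedure $d\geq d_0$ waits forever, a contradiction.
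\end{proof}

By Theorem \ref{thm-coding}(ii), for a computable ergodic measure of full support and positive entropy, the difference $\Km-K$ is bounded, up to a constant, by every computable order in $K$. Our proof that it is bounded by a constant uses the entropy to find $N$ in (\ref{eq-N}), and we leave open whether this can be avoided.

\begin{que}
Is there a computable ergodic measure $\mu$ of full support, with positive and non-computable entropy, for which $\Km-K$ is unbounded?
\end{que}

\end{document}
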